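# Exact Source Coding of a Wiener Process with Finitely Many Thresholds of Bounded Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler can describe a Wiener process without quantization error by reporting which of several moving thresholds the process has hit. We determine the cost of doing so when at most $K$ thresholds are used per sample, their slopes are at most $\mu$, each bit takes $\delta$ time units, and samples are taken only when the channel is idle. Up to absolute constants, the minimum mean squared error (MSE) is $\delta$ times the $\lfloor K/2\rfloor$-fold iterated logarithm of $R=1/(\mu^2\delta)$, truncated below at one. The lower bound holds for every causal estimator. For the estimator that holds the last sample, with $K\ge2$ fixed and $R\to\infty$, we find the exact leading constant: $1/2$ for $K=2$, $3/8$ for odd $K$, and $5/6$ for even $K\ge4$. For $K\geq 2$, the same laws hold when every sample may have an error of at most a fixed multiple of $\sqrt\delta$.

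## I. Introduction

The Wiener process is the basic model of a randomly drifting quantity, and tracking it from a distance is a standard test of how sampling, coding and delay interact. An estimate $\hat W_t$ of the process $W_t$ is judged by

$$\mathrm{MSE}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(W_t-\hat W_t)^2\,dt. \tag{1}$$

If real numbers can be delivered with delay $\delta$, the optimal MSE is a constant multiple of $\delta$ [2].

Liyanaarachchi, Cosandal and Ulukus [1] showed that a digital channel can also deliver exact samples. They use two constant thresholds and two ramps of slope $\pm\mu$. The ramps pursue the process if it escaped during the previous transmission. A codeword names the threshold that was hit, and its timing reveals the value. Their closed-form MSE is derived for large $\mu$ and is proportional to the bit duration. They leave the use of more thresholds open.

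The slope is a limited resource, since misreading a sampling time by $\eta$ changes the decoded value by $\mu\eta$. Moreover, by Brownian scaling, the relevant parameter is $\mu\sqrt\delta$. Any fixed slope therefore becomes small on a sufficiently fast channel, and the effect can be severe. The zero-wait scheme, which is the best one in [1] for large $\mu$ and unconstrained sampling rate, has an MSE that tends to $5/(2\mu^2)$ as $\delta\to0$ (Remark 1).

We therefore ask: *with $K$ thresholds of slope at most $\mu$, how small can the MSE be on a fast channel?* The answer is that each additional pair of thresholds applies one more logarithm to the loss relative to real-valued transmission.

Our results, all for the bufferless model of [1], are the following. (i) We determine the optimal MSE up to absolute constants for all $K$, $\mu$ and $\delta$. (ii) For the hold estimator and each fixed $K\ge2$, we find its exact asymptotics on fast channels, with explicit thresholds and prefix codes. (iii) For $K\ge2$, we show that allowing a bounded quantization error of order $\sqrt\delta$ does not remove the loss.

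## II. Related Work

Sun, Polyanskiy and Uysal [2] find the optimal sampler for real-valued packets with random delay. Guo and Kostina [3] constrain the average bit rate and show that two constant thresholds and one bit per sample are optimal. Their sampler is never blocked by an ongoing transmission, so the process cannot escape the thresholds. Such escapes are the source of the loss studied here.

Periodic sampling with coarse quantizers is studied in [4] and [5]. These schemes have unbounded quantization errors. The threshold scheme of [6] continues to sample while the channel is busy and stores the samples in a buffer. Both approaches lie outside our model.

Khojasteh et al. [7] quantify how delay erodes the information in event times for stabilization problems. Luo, Ephremides and Pappas [8] study estimators of a Wiener process that also learn from the absence of a sample. Our first lower bound allows estimators of this kind.

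Iterated exponentials have been used in quantizer design before. Mayekar and Tyagi [9] let the dynamic ranges of a quantizer grow as a tower, so that few ranges cover a subgaussian input. Our threshold levels use the same balance between a Gaussian tail and the size of the next level.

The nearest work is [1], from which we take the channel model, the ramps, and the scaling of thresholds by the square root of the previous codeword length. It optimizes within one family of four-threshold schemes at large slope. We are not aware of an earlier lower bound over all threshold schemes in terms of slope and codebook size.

## III. Thresholds of Bounded Slope

Let $W$ be a standard Wiener process with respect to a filtration $(\mathcal F_t)$, which may include randomization at the sampler. The $n$th sample is taken at time $S_n$, encoded into $L_n\ge1$ bits, and delivered at $D_n=S_n+\delta L_n$. We set $S_0=0$ and $L_0=1$. Clocks are perfect, and there is no sampling rate constraint.

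After the $n$th sample, a **$(K,\mu)$-scheme** selects at most $K$ thresholds $g_i:[0,\infty)\to\mathbb R$, each $\mu$-Lipschitz, and a binary prefix code with one nonempty codeword per threshold. These choices may depend on all previous codewords and sampling times. The sampler then chooses a stopping time $S_{n+1}\ge D_n$, and at that time sends an index $i$ satisfying

$$Z_{n+1}:=W_{S_{n+1}}-W_{S_n}=g_i(S_{n+1}-D_n). \tag{2}$$

The thresholds need not be monotone, and the sampler need not stop at the first hit. By (2), the monitor recovers each sample exactly.

The **hold estimator** is $\hat W_t=W_{S_n}$ on $[D_n,D_{n+1})$, and is zero before $D_1$. A **causal estimator** is any measurable function of the current time, the bits received so far and their arrival times. We write $\Delta_K^*$ for the infimum of (1) over $(K,\mu)$-schemes with the hold estimator.

We also consider schemes with **tolerance $q\geq 0$**. Here the decoded values are $V_0=0$ and $V_{n+1}=V_n+g_i(S_{n+1}-D_n)$, and (2) is relaxed to $|W_{S_{n+1}}-V_{n+1}|\le q\sqrt\delta$. The hold estimator then holds $V_n$.

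Throughout, we use

$$k=\lfloor K/2\rfloor,\qquad R=\frac1{\mu^2\delta},\qquad \Lambda_0=\max\{1,R\},\qquad \Lambda_{j+1}=\max\{1,\ln\Lambda_j\}.$$

Thus $\Lambda_1=\ln R$ and $\Lambda_2=\ln\ln R$ for large $R$.

## IV. Main Results

We begin with a version of the MSE formula of [1] that is exact at finite slope. Consider a *unit cycle*, in which a standard Wiener process $B$ is stopped at a time $\rho\ge1$ with $Y:=B_\rho=g_i(\rho-1)$, and a codeword of length $L'$ is sent. The associated *scaled scheme* repeats this cycle. After a codeword of length $L$, it stretches time by $\delta L$ and space by $\sqrt{\delta L}$, so its thresholds are $\sqrt{\delta L}\,g_i(t/(\delta L))$.

**Lemma 1.** *If the code is finite and $\rho$ has finite moments of all orders, the scaled scheme with the hold estimator satisfies*

$$\frac{\mathrm{MSE}}{\delta}=\frac{\mathbb E[Y^4]}{6\,\mathbb E[Y^2]}\cdot\frac{\mathbb E[L'^2]}{\mathbb E[L']}+\frac{\mathbb E[L'Y^2]}{\mathbb E[Y^2]}. \tag{3}$$

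Lemma 1 is proved in Appendix A.

**Remark 1.** The zero-wait scheme of [1] uses the thresholds $\pm\mu t$ with one bit each. For $X\sim\mathcal N(0,1)$ and $R\to\infty$, the moment formulas (7) below give $\mathbb E Y^2\sim R^{1/2}\,\mathbb E|X|$ and $\mathbb EY^4\sim15R^{3/2}\,\mathbb E|X|$. By (3), its MSE tends to $5/(2\mu^2)$ as $\delta\to0$.

Our first theorem gives the optimal order for all parameter values.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $K\ge1$ and $\mu,\delta>0$,*

$$c\,\delta\Lambda_k\le\Delta_K^*\le C\,\delta\Lambda_k .$$

*The lower bound holds for every $(K,\mu)$-scheme with every causal estimator.*

Define $\ln^*R=\min\{j:\Lambda_j=1\}$. Since $\ln^*R\le k+\ln^*\Lambda_k$, Theorem 1 determines how many thresholds are needed to match the order of real-valued transmission.

**Corollary 1.** *For $R>1$, an MSE of order $\delta$ is achievable with $K=2\ln^*R$. Conversely, an MSE of at most $b\delta$ requires $K\ge2\ln^*R-2\ln^*(b/c)$.*

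The second theorem gives the exact constant.

**Theorem 2.** *Fix $K\ge2$. With the hold estimator, as $R\to\infty$,*

$$\Delta_K^*=(c_K+o(1))\,\delta\Lambda_k,\qquad c_K=\begin{cases}1/2,&K=2,\\ 3/8,&K\text{ odd},\\ 5/6,&K\ge4\text{ even}.\end{cases}$$

The first few cases are as follows.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\Delta_K^*/\delta$ | $\Theta(R)$ | $\frac12\ln R$ | $\frac38\ln R$ | $\frac56\ln\ln R$ | $\frac38\ln\ln R$ | $\frac56\ln\ln\ln R$ |

The lower bounds depend on the number of distinct starting points $g_i(0)$. The four thresholds of [1] start from only two points, and the proof of Theorem 2 gives the following.

**Corollary 2.** *As $R\to\infty$, the scheme of [1] with the hold estimator has $\mathrm{MSE}\ge(5/6-o(1))\,\delta\ln R$, uniformly over its threshold levels and all four-word prefix codes.*

Thus, rearranging the four thresholds replaces $\ln R$ by $\ln\ln R$. Relaxing exactness, on the other hand, brings no gain to leading order.

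**Theorem 3.** *Fix $q\ge0$. For $K\ge2$ and schemes with tolerance $q$, Theorem 2 holds unchanged, and Theorem 1 holds with $c$ depending only on $q$.*

The upper bounds in Theorems 1–3 are proved in Appendix B. The lower bounds and Corollary 2 are proved in Appendix C.

**Remark 2.** The loss disappears if the quantization error may be unbounded. Take delta modulation [5] with period $\delta$ and step $\sqrt\delta$. Its normalized error obeys $e_{n+1}=e_n-\operatorname{sgn}e_n+\xi_n$, with independent standard Gaussian $\xi_n$. Then $\mathbb E\cosh e_{n+1}\le e^{-1/2}\,\mathbb E\cosh e_n+3$, so its MSE is $O(\delta)$. The iterated logarithm is the price of guaranteeing the accuracy of every sample.

**Remark 3.** The lower bounds use only that $|g_i(t)-g_i(0)|\le\mu t$ for $t\le\mu^{-2}$. For fixed $b$, the profiles $bt^2$ and $e^{bt}$ suggested in [1] satisfy this for some $\mu$. Hence they cannot improve on Theorem 2 as $\delta\to0$.

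## V. Optimal Source Codes

We now describe the schemes that attain the upper bounds for $K\ge2$. To motivate them, take $\delta=1$. During a one-bit transmission, the process overshoots a level $a$ with probability roughly $e^{-a^2/2}$. If the next threshold is at $v\gg a$, the process then wanders to distance $v$ with probability of order $1/v$, and accumulates squared error of order $v^4$. The gap is therefore affordable when $v^2$ is below roughly $e^{a^2/3}$. A ramp acts like a last threshold at distance $\sqrt R$.

Accordingly, fix $\beta\in(3,4]$ and define

$$a_1^2=\beta(\Lambda_k+3),\qquad a_{j+1}^2=\exp(a_j^2/\beta),\quad 1\le j\le k. \tag{4}$$

The *ladder* is the unit cycle with the $2k$ thresholds

$$\pm a_1,\ \dots,\ \pm a_{k-1},\qquad \pm\left(a_k-\frac{t}{a_{k+1}}\right), \tag{5}$$

stopped at the first hit. Unlike in [1], the two ramps first move inward and cross. Each then catches the process on the side opposite to its starting point.

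**Even $K$.** We use the scaled scheme of the ladder. For $K=2$, each ramp gets one bit. For $K\ge4$, we list the thresholds as $a_1$, $-a_1$, the two ramps, $a_2$, $-a_2$, and so on, and assign the lengths $1,2,\dots,2k$ in that order. For large $R$, almost every codeword has length one or two, with equal probabilities. This contributes the factor $\mathbb E[L'^2]/\mathbb E[L']\to5/3$ in (3).

**Odd $K$.** We prefix a 1 to every codeword of the ladder, and assign the codeword 0 to one extra constant threshold. In the unit cycle, this threshold is placed at $-a_1/2$ after a one-bit codeword, and at $0$ after any longer codeword. Cycles are scaled as before.

The extra threshold has two roles. At $-a_1/2$, it lowers $\mathbb EY^4/\mathbb EY^2$ from about $a_1^2$ to about $3a_1^2/4$. At $0$, it reports that the process is back at its last sampled value. This message leaves the estimate unchanged, but it lets the next cycle start from a one-bit transmission, which allows narrower thresholds.

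## VI. Conclusion

In the bufferless model, exact sampling with $K$ thresholds of slope at most $\mu$ loses a factor of order $\Lambda_{\lfloor K/2\rfloor}$ relative to real-valued transmission. No fixed codebook size keeps this loss bounded as the channel speeds up, but the required size grows extremely slowly. For example, $2\ln^*R\le8$ for all $R\le10^{10^6}$. The constants of Theorem 2 are asymptotic, and we do not claim that they are accurate at moderate $R$. The exact constants for general causal estimators remain open.

## Appendix A: Proof of Lemma 1

In all appendices we rescale so that $\delta=1$. The slope bound becomes $R^{-1/2}$ and the MSE is divided by $\delta$. The letters $c,C$ denote positive constants, which are absolute unless a subscript shows otherwise.

We use two standard facts. First, let $\tau$ be a stopping time with all moments finite, and let $Z=B_\tau$. Then

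$$\mathbb EZ=0,\quad \mathbb EZ^2=\mathbb E\tau,\quad \mathbb E\int_0^\tau B_t^2\,dt=\frac{\mathbb EZ^4}6,\quad \frac{\mathbb E\tau^2}{4}\le\mathbb EZ^4\le36\,\mathbb E\tau^2. \tag{6}$$

The inequalities follow from $\mathbb EZ^4+3\mathbb E\tau^2=6\mathbb E[\tau Z^2]$ and Cauchy–Schwarz.

Second, let $\sigma$ be the time at which a Wiener process with drift $1/M>0$ hits the level $d>0$. Its moments are polynomials in $d$, and by [1, Corollary 1],

$$\mathbb E(\sigma/M)^2=d^2+dM,\qquad \mathbb E(\sigma/M)^4=d^4+6d^3M+15d^2M^2+15dM^3. \tag{7}$$

We prove a slightly more general statement, which also covers odd $K$. Write $\tau_n=S_{n+1}-S_n$.

**Lemma 2.** *Suppose that the conditional law of the cycle starting at $S_n$, given $\mathcal F_{S_n}$, depends only on $L_n$. Suppose that there are finitely many lengths, and that all cycle durations have finite moments of all orders. If a function $h$ and a number $\theta\geq0$ satisfy*

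$$\mathbb E\left[\tfrac16Z_{n+1}^4+L_{n+1}Z_{n+1}^2-\theta\tau_n+h(L_{n+1})\,\middle|\,L_n\right]\le h(L_n), \tag{8}$$

*then the hold estimator has $\mathrm{MSE}\le\theta$. If (8) is an equality, then $\mathrm{MSE}=\theta$.*

*Proof.* Put $B_t=W_{S_n+t}-W_{S_n}$ and $Z_0=0$. For $0\le t<\tau_n$,

$$W_{S_n+t}-\hat W_{S_n+t}=B_t+Z_n\mathbb 1\{t<L_n\}. \tag{9}$$

By (6), the conditional expected cost of this cycle is $\frac16\mathbb E[Z_{n+1}^4\mid\mathcal F_{S_n}]+L_nZ_n^2$.

Let $N=\min\{n:S_n\ge T\}\le\lceil T\rceil$. Since $\{n<N\}\in\mathcal F_{S_n}$, summing (8) over $n<N$ gives

$$\mathbb E\int_0^{S_N}(W_t-\hat W_t)^2dt+\mathbb E[L_NZ_N^2]\le\theta\,\mathbb ES_N+h(L_0)-\mathbb Eh(L_N),$$

with equality if (8) is an equality. Each of $S_N-T$, $L_NZ_N^2$ and the cost over $[T,S_N]$ is at most the maximum of $\lceil T\rceil$ variables with uniformly bounded second moments. Their expectations are thus $O(\sqrt T)$. Dividing by $T$ proves the lemma. ∎

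In a scaled scheme, $(Z_{n+1},\tau_n,L_{n+1})$ has the conditional law of $(\sqrt{L_n}\,Y,L_n\rho,L')$, and $\mathbb E\rho=\mathbb EY^2$. Let $\theta$ be the right side of (3), and put

$$h(\ell)=\tfrac16\ell^2\,\mathbb EY^4+\ell\,\mathbb E[L'Y^2]-\theta\ell\,\mathbb EY^2.$$

Then $\mathbb Eh(L')=0$, so (8) holds with equality. This proves Lemma 1.

## Appendix B: Proof of the Upper Bounds in Theorems 1–3

An exact scheme meets every tolerance, so it suffices to treat Theorems 1 and 2.

We first check the slope of the ladder. If $a_j^2\ge\beta(\Lambda_{k+1-j}+3)$, then

$$a_{j+1}^2\ge e^3\Lambda_{k-j}\ge\beta(\Lambda_{k-j}+3).$$

By induction, $a_{k+1}^2\ge R$. Hence the slopes $1/(a_{k+1}\sqrt L)$ are admissible. Also, $e^u\ge8u$ for $u\ge4$, so $a_{j+1}^2\ge2a_j^2$. In particular, $a_j\ge j$.

Write $a=a_1$, and let $X=B_1$ in the unit cycle.

**Lemma 3.** *For the ladder, with or without the extra threshold, $\rho$ has all moments finite. On $\{|X|<a\}$, the cycle stops no later than the first exit from $(-a,a)$ after time 1. Moreover, $\mathbb E[Y^4;|X|>a]\le C_\beta$.*

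*Proof.* A path that starts in $(-a_k,a_k)$ meets a ramp before reaching $\pm a_k$. Therefore, if $X$ lies between two consecutive points of $\{\pm a_1,\dots,\pm a_k\}$, the cycle stops no later than the exit from that interval. If $X>a_k$, it stops no later than the meeting with the rising ramp, and symmetrically for $X<-a_k$. These dominating times have all moments finite. Since $B^4$ is a submartingale, we may use them to bound $\mathbb EY^4$.

For $X=x\in(a_j,a_{j+1})$ with $1\le j<k$, this gives

$$\mathbb E[Y^4\mid X=x]\le a_j^4+4(x-a_j)a_{j+1}^3\le5x^4a_{j+1}^3.$$

For $x>a_k$, apply (7) with $M=a_{k+1}$ and $d=x+a_k\le2x$. The rising ramp is met at height $\sigma/M-a_k$, so $\mathbb E[Y^4\mid X=x]\le Cx^4a_{k+1}^3$.

By (4), both bounds are at most $Cx^4e^{3x^2/(2\beta)}$. The same holds for $x<-a$. This function is integrable against the Gaussian density because $\beta>3$. ∎

**Theorem 1 for $K\ge2$.** We use the ladder with $2k$ thresholds. By Lemma 3,

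$$\mathbb EY^4\le a^2\,\mathbb EY^2+C_\beta,\qquad \mathbb EY^2=\mathbb E\rho\ge1.$$

If exactly $j$ of the levels $a_1,\dots,a_k$ lie below $|X|$, then $L'\le2j+4\le2|X|+4$. Hence $\mathbb EL'^2\le C$. By Cauchy–Schwarz on $\{|X|>a\}$, we also have $\mathbb E[L'Y^2]\le4\mathbb EY^2+C_\beta$. Now (3) yields

$$\mathrm{MSE}\le\frac{a^2}6\cdot\frac{\mathbb EL'^2}{\mathbb EL'}+C_\beta. \tag{10}$$

With $\beta=4$, this is at most $C\Lambda_k$, uniformly in $k$ and $R$.

**Theorem 1 for $K=1$.** Use one bit and the threshold $g(t)=t\sin(\ln t)/(2\sqrt{\Lambda_0})$, with $g(0)=0$. Its slope is admissible. After each delivery, wait $\Lambda_0$ time units and then stop at the first hit.

For $t\ge e^{2\pi}\Lambda_0$, the function $\sin(\ln s)$ takes both values $\pm1$ on $[e^{-2\pi}t,t]$. Thus $\rho>1+t$ forces

$$\max_{s\le1+t}|B_s|\ge \frac{e^{-2\pi}t}{2\sqrt{\Lambda_0}},$$

which has probability at most $4e^{-ct/\Lambda_0}$. Hence $\mathbb E\rho^2\le C\Lambda_0^2$, while $\mathbb E\rho\ge\Lambda_0$. By (3) and (6), $\mathrm{MSE}\le C\Lambda_0$.

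**Theorem 2 for even $K$.** Fix $k$ and $\beta$, and let $R\to\infty$, so that $a\to\infty$. The exit time from $(-a,a)$ has mean at most $a^2$, and $a^3/a_{k+1}\to0$. By Markov's inequality, with probability $1-o(1)$,

$$|X|<a/2,\quad\rho\le1+a^3,\quad\text{and each ramp has moved by less than }1\text{ at time }\rho. \tag{11}$$

For $k=1$ we have $L'=1$, and (10) gives $(\beta/6+o(1))\Lambda_1$.

For $k\ge2$, on the event (11) the cycle ends at one of the constant thresholds $\pm a$. By symmetry, $L'$ converges in law to the uniform distribution on $\{1,2\}$. As $L'\le2k$, (10) gives $(5\beta/18+o(1))\Lambda_k$. Letting $\beta\downarrow3$ yields the constants $1/2$ and $5/6$.

**Theorem 2 for odd $K$.** Statement (11) still holds, and all lengths are at most $2k+1$.

Suppose first that $L_n=1$. On $\{|X|<a/2\}$ we have $Y\in[-a/2,a]$. By Lemma 3, the complementary event contributes $O(1)$ to $\mathbb EY^4$. On (11), either $Y=-a/2$ or $Y\in[a-1,a]$. Since $\mathbb EY=0$, these outcomes have limiting probabilities $2/3$ and $1/3$. Therefore

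$$\mathbb EY^2=(\tfrac12+o(1))a^2,\qquad\mathbb EY^4=(\tfrac38+o(1))a^4.$$

Suppose next that $L_n\ge2$. On $\{|X|<a\}$, the value $Y$ lies between $0$ and $a\operatorname{sgn}X$, so $\mathbb E[\,|Y|\mid X]=|X|$. Hence $\mathbb EY^4\le a^3+C_\beta$. On (11), either the extra threshold is hit or $|Y|\ge a-1$. The latter has probability $O(1/a)$, so $\mathbb P(L'=1)\to1$.

Apply Lemma 2 with $h(\ell)=a^{7/2}\mathbb 1\{\ell\ge2\}$. For $L_n\ge2$, the left side of (8) is at most $O(a^3)+o(a^{7/2})$, so (8) holds for large $a$. For $L_n=1$, the left side is

$$(\tfrac1{16}+o(1))a^4-\theta(\tfrac12+o(1))a^2.$$

This is nonpositive for some $\theta=(\frac18+o(1))a^2$. Letting $\beta\downarrow3$ yields the constant $3/8$.

## Appendix C: Proof of the Lower Bounds in Theorems 1–3 and Corollary 2

We first bound the cost of one sampling interval, and then sum over intervals. In this appendix, $R$ stands for $\max\{1,R\}$, and $\varepsilon=R^{-1/2}$.

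A *cycle* is specified by an integer $L\ge1$, finitely many starting points $y_i$ with a prefix code, and a bounded stopping time $\tau\ge\min\{L,R\}$ of a Wiener process $B$. We put $Z=B_\tau$. On $\{\tau<R\}$, we require an index $I$ with

$$|Z-y_I|\le q+\varepsilon(\tau-L), \tag{12}$$

and $L'$ is the length of its codeword. On $\{\tau\ge R\}$, nothing is required and $L'$ is arbitrary. Note that $\tau\ge1$.

The next lemma shows that a gap between starting points makes long cycles possible.

**Lemma 4.** *Let $u\ge0$, $\ 8(u+q+1)\le v\le\sqrt R/8$ and $L\le R/2$. If $(u,v)$ contains no starting point, or $(-v,-u)$ contains none, then*

$$\mathbb P(\tau\ge v^2)\ge\frac{c}{v\sqrt L}\exp\left(-\frac{(u+q+2)^2}{2L}\right).$$

*Proof.* By reflection, consider $(u,v)$. Let $U_t=B_{L+t}-u-q-\varepsilon t$. Suppose that $U_0\in[1,2]$ and $0<U_t<v/2$ for all $t\le v^2$. Since $u+2q\le v/4$ and $2\varepsilon v^2\le v/4$, we have

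$$u+q+\varepsilon t<B_{L+t}<v-q-\varepsilon t,\qquad 0\le t\le v^2.$$

Thus (12) fails at all these times. As $L+v^2<R$, it follows that $\tau>L+v^2$.

The probability that $U_0\in[1,2]$ is at least $(2\pi L)^{-1/2}e^{-(u+q+2)^2/(2L)}$. Condition on $U_0=x\in[1,2]$. If $U$ had no drift, $e^{2\pi^2t/v^2}\sin(2\pi U_t/v)$ would be a martingale. The probability of staying in $(0,v/2)$ until time $v^2$ would then be at least

$$e^{-2\pi^2}\sin(2\pi x/v)\ge4e^{-2\pi^2}/v.$$

On that event, the Cameron–Martin density for drift $-\varepsilon$ is at least $e^{-\varepsilon v/2-\varepsilon^2v^2/2}\ge e^{-1}$. Multiplying the three bounds proves the lemma. ∎

Consequently, every inexpensive cycle contains a ladder. From now on, let $\Lambda=\Lambda_k$ and $\lambda=\min\{L,2\}$.

**Lemma 5.** *Fix $\gamma\in(2,3)$. Let $k\ge1$, and let $\Lambda$ exceed a constant depending only on $\gamma$ and $q$. If $\mathbb E\tau^2\le400\Lambda^2$, then $L\le20\Lambda\le R/2$. Moreover, at least $k$ distinct starting points lie above $\sqrt{\gamma\lambda\Lambda}$, and at least $k$ lie below $-\sqrt{\gamma\lambda\Lambda}$.*

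*Proof.* The first claim follows from $\min\{L,R\}\le20\Lambda$ and $R\ge e^\Lambda$. Define

$$u_j=\sqrt{\gamma\lambda\Lambda_{k+1-j}}\quad(1\le j\le k),\qquad u_{k+1}=\sqrt R/8.$$

Fix $j\le k$ and put $s=\Lambda_{k+1-j}\ge\Lambda$. Then $\Lambda_{k-j}=e^s$. For large $\Lambda$, we therefore have $u_j\le\sqrt{6s}$ and $e^{s/2}/8\le u_{j+1}\le\sqrt R/8$. So Lemma 4 applies to $(u_j,u_{j+1})$.

If this interval contained no starting point, then, using $\lambda\le L\le20s$,

$$\mathbb E\tau^2\ge u_{j+1}^4\,\mathbb P(\tau\ge u_{j+1}^2)\ge\frac c{\sqrt s}\exp\left(\frac{(3-\gamma)s}2-C_q\sqrt s\right).$$

This exceeds $400s^2$ once $\Lambda$ is large in terms of $\gamma$ and $q$, a contradiction. Hence each of the $k$ disjoint intervals contains a starting point. The negative side is symmetric. ∎

We now convert this into cost inequalities.

**Lemma 6.** *Fix $\gamma\in(2,3)$ and $q$. Let $k\ge1$, $A^2=\gamma\Lambda$ and $h(\ell)=\frac43A^4\mathbb 1\{\ell\ge2\}$. The following hold as $\Lambda\to\infty$, uniformly over $k$ and over cycles.*

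*(a) With at most $2k$ distinct starting points, $\mathbb EZ^4\ge(1-o(1))A^2\,\mathbb E\tau$.*

*(b) If, in addition, $k\ge2$ or the code has more than two words, then*

$$\mathbb EZ^4+\mathbb Eh(L')-h(L)\ge(\tfrac53-o(1))A^2\,\mathbb E\tau.$$

*(c) With at most $2k+1$ distinct starting points, $\mathbb EZ^4\ge(\frac34-o(1))A^2\,\mathbb E\tau$.*

*Proof.* Suppose that $\mathbb EZ^4>9A^4$. Then $\mathbb EZ^4\ge3A^2\sqrt{\mathbb EZ^4}\ge3A^2\,\mathbb E\tau$. Averaging the two bounds gives $\mathbb EZ^4\ge\frac53A^2\,\mathbb E\tau+4A^4$, and all three claims follow.

Otherwise, (6) gives $\mathbb E\tau^2\le36A^4\le400\Lambda^2$. Apply Lemma 5 with $(\gamma+3)/2$ in place of $\gamma$, and put $r=q+1$. For large $\Lambda$, at least $2k$ distinct starting points have absolute value greater than $\sqrt\lambda A+r$.

Let $G=\{\tau\le\sqrt R\}$. On $G$, (12) gives $|Z-y_I|\le r$. Also,

$$A^4\,\mathbb P(G^c)\le C\Lambda^4e^{-\Lambda}=o(1). \tag{13}$$

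Since $\mathbb E\tau\ge1$, an additive $o(1)$ is absorbed in each claim.

*Part (a).* On $G$ we have $|Z|\ge\sqrt\lambda A$. Thus $Z^4-A^2Z^2$ is nonnegative on $G$, and it is always at least $-A^4/4$. Take expectations and use (6) and (13).

*Part (b).* The code has more than two words, either by assumption or because there are $2k\ge4$ starting points. By Kraft's inequality, at most one word has length one. After a reflection, we may assume that its starting point, if there is such a word, is positive. Put $z=Z/A$. On $G$, we have $|z|\ge\sqrt\lambda$, and $z<0$ implies $L'\ge2$. Define

$$\Phi=z^4-\tfrac53z^2+\alpha z+\tfrac43\mathbb 1\{L'\ge2\}-\tfrac43\mathbb 1\{L\ge2\},$$

where $\alpha=2/3$ if $L=1$, and $\alpha=\sqrt2/3$ otherwise. We claim that $\Phi\ge0$ on $G$. For $L=1$, this follows from

$$z^4-\tfrac53z^2+\tfrac23z=z(z-1)(z^2+z-\tfrac23)\ge0\qquad(z\ge1),$$

$$z^4-\tfrac53z^2+\tfrac23z+\tfrac43=(z+1)^2(z^2-2z+\tfrac43)\ge0 .$$

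For $L\ge2$, the polynomial $z^4-\frac53z^2+\alpha z$ equals $4/3$ at $\sqrt2$ and $0$ at $-\sqrt2$. It increases with $|z|$ beyond these points, which proves the claim. Finally, $\Phi\ge-C$ always, and $\mathbb Ez=0$. Taking the expectation of $A^4\Phi$ and using (13) proves (b).

*Part (c).* At most one starting point $y$ satisfies $|y|<A+r$. If there is none, the argument for (a) applies. Otherwise, reflect so that $y\ge0$, and put $w=\min\{y,A\}$. On $G$, either $|Z|\ge A$ or $|Z-w|\le r$.

Consider the scaled Chebyshev polynomial $\varphi(x)=x^3-\frac34A^2x$, and let $P(x)=x(\varphi(x)-\varphi(w))$. On $[-A,A]$ we have $|\varphi|\le A^3/4$ and $|\varphi'|\le3A^2$. For $|x|\ge A$ we have $\varphi(x)\operatorname{sgn}x\ge A^3/4$, and so $P(x)\ge0$. It follows that $P(Z)\ge-3A^2r|Z|$ on $G$, and $P\ge-A^4/2$ everywhere. By (6) and (13),

$$\mathbb EZ^4-\tfrac34A^2\,\mathbb E\tau=\mathbb EP(Z)\ge-3A^2r\,\mathbb E|Z|-o(1).$$

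It remains to show that $\mathbb E|Z|=o(\mathbb E\tau)$. On $G$, either $Z\ge-r$ or $Z\le-A$. Hence the negative part satisfies $Z^-\le r+Z^2/A+A\mathbb 1_{G^c}$, and

$$\mathbb E|Z|=2\,\mathbb EZ^-\le2r+2\,\mathbb E\tau/A+o(1).$$

No starting point lies in $(-A,0)$. Lemma 4 with $u=0$ and $v=A$ gives $\mathbb E\tau\ge c_qA/\sqrt L$. Since also $\mathbb E\tau\ge L$, we get $(\mathbb E\tau)^{3/2}\ge c_qA\to\infty$. This proves (c). ∎

The last lemma shows that learning from silence gains at most a constant factor.

**Lemma 7.** *For every bounded stopping time $\tau$ and every deterministic measurable function $m$,*

$$\mathbb E\int_0^\tau(B_t-m(t))^2\,dt\ge\frac\pi{384}\,\mathbb E\tau^2.$$

*Proof.* Let $p(t)=\mathbb P(\tau>t)$. By conditioning at time $t/2$, the law of $B_t$ restricted to $\{\tau>t\}$ has density at most $p(t/2)/\sqrt{\pi t}$. A measure of mass $p$ and density at most $b$ has second moment at least $p^3/(12b^2)$ about any point. The left side is therefore at least $\pi Q/12$, where

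$$Q=\int_{\{p>0\}}\frac{t\,p(t)^3}{p(t/2)^2}\,dt.$$

Put $J=\int_0^\infty tp(t)\,dt=\mathbb E\tau^2/2$, so that $\int_0^\infty tp(t/2)\,dt=4J$. Hölder's inequality gives $J\le Q^{1/3}(4J)^{2/3}$. Hence $Q\ge J/16$. ∎

**From cycles to time averages.** Fix a scheme and a horizon $T>R$. Let $N$ be the number of indices $n\ge0$ with $S_n\le T-R$. Then $N\le T$ and $\{n<N\}\in\mathcal F_{S_n}$. For $n<N$, put $\tau_n=\min\{S_{n+1},T\}-S_n$. If $S_{n+1}=\infty$, set $L_{n+1}=1$.

Conditionally on $\mathcal F_{S_n}$, this defines a cycle with

$$B_t=W_{S_n+t}-W_{S_n},\qquad L=L_n,\qquad L'=L_{n+1},\qquad y_i=g_i(0)+V_n-W_{S_n}.$$

Indeed, $\tau_n<R$ implies that a sample is taken before $T$, and then the slope bound gives (12). If the original $R$ was below one, (12) is vacuous because $\tau_n\ge1$. Furthermore,

$$\sum_{n<N}\tau_n\ge T-R. \tag{14}$$

**The order bound.** We claim that every cycle with at most $K$ thresholds satisfies

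$$\mathbb E\tau^2\ge c_q\Lambda_k\,\mathbb E\tau, \tag{15}$$

where $q=0$ if $K=1$. For $K\ge2$ and $\Lambda_k$ above a constant depending only on $q$, this follows from Lemma 6(c) with $\gamma=5/2$ and from (6). For smaller $\Lambda_k$, it follows from $\tau\ge1$.

Now let $K=1$, with starting point $y$. By (6),

$$\mathbb E[Z^2;\tau\ge R]\le\mathbb E[\tau Z^2]/R\le6\,\mathbb E\tau^2/R.$$

If $|y|\le2\sqrt R$, then $\mathbb EZ=0$ and (12) give

$$\mathbb E\tau\le\mathbb E(Z-y)^2\le\frac{\mathbb E\tau^2}R+2\,\mathbb E[Z^2;\tau\ge R]+8R\,\mathbb P(\tau\ge R)\le\frac{21\,\mathbb E\tau^2}R.$$

If $|y|>2\sqrt R$, then $|Z|\ge\sqrt R$ on $\{\tau<R\}$, and so

$$\mathbb E\tau\le\frac{\mathbb EZ^4+6\,\mathbb E\tau^2}{R}\le\frac{42\,\mathbb E\tau^2}R.$$

This proves (15).

Before time $S_{n+1}$, the monitor receives only bits whose values and arrival times are $\mathcal F_{S_n}$-measurable. Given $\mathcal F_{S_n}$, any causal estimate is therefore a deterministic function of time on $[S_n,S_{n+1})$. Lemma 7, (15) and (14) yield

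$$\mathbb E\int_0^T(W_t-\hat W_t)^2\,dt\ge c_q\Lambda_k(T-R).$$

Dividing by $T$ proves the lower bound of Theorem 1 and its extension in Theorem 3.

**The sharp bound.** Consider first the estimator that holds the true value $W_{S_n}$ on $[D_n,D_{n+1})$. Its error is given by (9). The cross term is integrated up to the $\mathcal F_{S_n}$-measurable time $\min\{L_n,T-S_n\}$, so it has conditional mean zero. Each cycle therefore has conditional cost at least $\mathbb EZ^4/6$.

Apply Lemma 6(a) for $K=2$, Lemma 6(b) for even $K\ge4$, and Lemma 6(c) for odd $K$. When we sum over $n<N$, the terms in $h$ telescope to at most $4A^4/3$, independently of $T$. By (14),

$$\mathrm{MSE}\ge(\kappa-o(1))\,\frac{\gamma\Lambda_k}6,$$

where $\kappa$ is $1$, $5/3$ or $3/4$, respectively. Letting $\gamma\uparrow3$ proves the lower bound of Theorem 2.

With tolerance $q$, holding $V_n$ instead of $W_{S_n}$ changes $\sqrt{\mathrm{MSE}}$ by at most $q$, by Minkowski's inequality. This is $o(\sqrt{\Lambda_k})$, which completes the proof of Theorem 3.

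Finally, the scheme of [1] has four codewords and at most two distinct starting points. The same summation, using Lemma 6(b) with $k=1$, proves Corollary 2.
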